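# Self-Organisation in the One Dimensional SOM when a Finite Set of Inputs is Presented in Epochs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one dimensional SOM with $N$ neurons, a strictly decreasing neighbourhood of width $W<N/2$ and gain at least $\alpha$ is trained in epochs, each a new random permutation of $M$ inputs. The inputs and initial weights lie in $[0,1]$, and the inputs are at least $2^{-b}$ apart. It is proved that for all such inputs and initial weights the map organises with probability one if $N\ln N\le c\,\alpha M/b^3$. Conversely, for constant gain $\alpha$, large $M$, $b\ge3\log_2M$ and $N\ge C(1+\alpha M/b)$, there are inputs and an open set of initial weights for which no sequence of permutations organises the map. The constants depend only on the neighbourhood function. Up to powers of $b$, the number of neurons which can be guaranteed to organise is therefore $\alpha M$, the total gain of one epoch.

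## 1. Introduction

Kohonen's Self-Organising Map (SOM) [10] is usually analysed with independent inputs, while in applications a finite training set is commonly presented in epochs. This paper determines, up to logarithmic factors for data of moderate precision, how large a one dimensional map can be if it is to organise under this second form of training.

The map has neurons $1,\dots,N$ with real weights $\mathbf X=(x_1,\dots,x_N)$. The *winner* $v(t)$ of the input $\omega(t)$ is a neuron whose weight is nearest to it, ties being settled by any fixed deterministic rule. The update is

$$x_i(t+1)=x_i(t)+a_i(t)\,(\omega(t)-x_i(t)),\qquad a_i(t)=\alpha(t)\,h(|i-v(t)|).\tag{1}$$

The gains are deterministic, with $0<\alpha\le\alpha(t)<1$. The neighbourhood has width $W\ge1$ and satisfies

$$1=h(0)>h(1)>\dots>h(W)>0,\qquad h(j)=0\ \text{ for } j>W.\tag{2}$$

The set $D$ of strictly increasing or strictly decreasing weight vectors is absorbing. The map *organises* if the first entry time $\tau_D$ into $D$ is finite.

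Cottrell and Fort [2] proved almost sure organisation for $W=1$ and independent uniform inputs. Other distributions and neighbourhoods were treated in [1], [4], [9] and [13]; see [3] for a survey. For discrete inputs, convergence of the weights was studied in [11], and organisation by Flanagan [7], [8], following [5], [6]. His theorem gives probability one organisation when $N\le nW$ and the support contains an interval $A_n$, that is, a binary hierarchy of well separated groups of depth $n$. Such a hierarchy needs $2^n$ points, which led him to the rule $N/W\le\log_2M$ for $M$ possible inputs.

These ordering proofs exhibit sequences of inputs which lead to $D$, and they may return to the same part of the input space as often as they need. In training by *epochs* this freedom is lost, since every item is presented exactly once per epoch. If the epochs use independent uniformly random orders, the training is said to be by *random reshuffling*. Kohonen [10] discusses cyclic, permuted and independent presentation as practical alternatives, but no ordering theorem for epochs and a narrow neighbourhood seems to be available.

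The difference is not only one of proof. Suppose that the inputs form tight groups, and that the winners of two groups have indices $W+1$ apart. A neuron between these two must come very near to one of the groups before it can win. Independent sampling eventually takes it there, by a long run from that group. In training by epochs the other group pulls it back in every epoch, and a fold in the map can last for ever. Section 4 shows that this can happen with $N=2W+3$, even when the inputs contain an interval $A_n$ of any prescribed depth.

In what follows Theorem 1 shows that, for $N>2W$, any $M$ inputs in $[0,1]$ which are $2^{-b}$ apart organise the map under random reshuffling, from any initial weights in $[0,1]$, provided $N\ln N\le c\,\alpha M/b^3$. No hierarchy is required. Theorem 2 shows that, as a guarantee for all such inputs, this is optimal up to a factor of order $b^2\ln N$ when the gain is constant, $M$ is large and $b\ge3\log_2M$. Throughout, $c$ and $C$ are positive constants depending only on $h$, which includes its width $W$.

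## 2. Conditions on the Inputs

The only condition on the training set is that it lies in $[0,1]$ and contains a set $S$ of $M$ points with

$$|\omega-\omega'|\ge\delta=2^{-b}\qquad\text{for distinct }\omega,\omega'\in S,\tag{3}$$

where $b$ is a positive integer. Distinct $b$-bit fixed point numbers satisfy (3). So does a sample from a bounded density, with $b=\lceil3\log_2M\rceil$ and probability $1-O(1/M)$.

Define

$$\phi=\min_{0\le j\le W}\big(h(j)-h(j+1)\big),\qquad T=\frac1\phi\ln\frac4\phi,\qquad \eta=\frac14\phi^{2(T+W+1)},\qquad g=\frac{4b}{\eta}.$$

Thus $\phi\le h(W)\le h(1)\le1-\phi$. By the inequality of arithmetic and geometric means, a neuron which is not the winner has

$$1-a_i(t)\ \ge\ 1-\alpha(t)(1-\phi)\ \ge\ \phi^{\alpha(t)}.\tag{4}$$

Let $\ell$ be the least integer with

$$(1-\alpha\phi)^{\ell-1}<\delta/4,\qquad \ell\ge T/\alpha+W+1.\tag{5}$$

Then $\ell\le Cb/\alpha$.

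The separation needed in the proof does not have to be assumed. It can be extracted from (3) by a Whitney decomposition.

**Lemma 1.** *Every $P\subset S$ with $|P|\ge3$ contains a set $Q$ of at least $(|P|-2)/g$ consecutive points of $P$ such that*

$$\operatorname{diam}Q\le\eta\,\operatorname{dist}\big(Q,\{\min P,\max P\}\big).$$

*Proof.* Each point of $P$ other than its extremes is at a distance between $\delta$ and $1/2$ from the nearer extreme. Classify these points by that extreme, and by the integer $j$ for which the distance lies in $[\delta(1+\eta)^j,\delta(1+\eta)^{j+1})$. Since $(1+\eta)^{1/\eta}\ge2$, there are at most $2\lceil b/\eta\rceil\le g$ classes. Take the largest. ∎

## 3. A Proof of Self-Organisation

**Theorem 1.** *For every $h$ satisfying (2) there is $c>0$ with the following property. Let $S\subset[0,1]$ consist of $M$ points satisfying (3), let $N>2W$, and suppose that*

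$$N\ln N\le c\,\frac{\alpha M}{b^3}.\tag{6}$$

*Then for every $\mathbf X(0)\in[0,1]^N$ and every sequence of gains in $[\alpha,1)$, some sequence of distinct points of $S$ takes the weights into $D$. Consequently, under random reshuffling of any finite training list in $[0,1]$ which contains $S$, the map organises with probability one.*

The second statement follows from the first by the argument of [2]. Let the list have length $M'$. At the start of each epoch at least one of its $M'!$ orders begins with an organising sequence, and $D$ is absorbing. Hence

$$\Pr(\tau_D>kM')\le(1-1/M'!)^k .$$

The same reasoning applies to independent sampling from the list.

The organising sequence is built in three parts. First, a nearly sorted sequence of inputs moves a fold of the map along the chain until an end neuron wins over a long empty stretch. Next, this stretch is used to draw all the weights towards one group of inputs. Finally, a second group is presented in sorted order and draws them out in the order of their indices. Moving folds by chosen inputs goes back to [2], and ordering by transport between separated groups to [5], [7]. The new difficulty is to do both with no repetitions, and with a number of inputs nearly linear in $N$.

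Left and right always refer to weights and inputs, never to indices. Every statement has a mirror image, and the neurons may also be numbered in reverse. Write $B(v)=\{j:1\le j\le N,\ |j-v|\le W\}$.

### 3.1 Sorted inputs

**Lemma 2.**

*(a) An update preserves any strict inequality between the weight of the winner and another weight. The winner remains nearest to the input. If $x_j=x_v\ne\omega$ with $j\ne v$, the winner ends strictly nearer to $\omega$ than $j$ does.*

*(b) If $x_k<x_{k+1}<\dots<x_l$ and $k\le v\le l$, these inequalities are preserved.*

*(c) If points of $S$ are presented in increasing order, a neuron which is updated $\ell-1$ times in succession lies strictly left of the next input.*

*Proof.* The update multiplies $x_i-\omega$ by $1-a_i>0$, and this factor is strictly smallest for the winner. This gives (a).

For (b), let $k\le i<v$. Then $x_i<\omega$, and $x_{i+1}-x_i$ becomes

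$$(1-a_{i+1})(x_{i+1}-x_i)+(a_{i+1}-a_i)(\omega-x_i)>0 .$$

The other side is symmetric.

For (c), a weight which is at most the current input is left of all later inputs. Otherwise its distance to the current input falls below $\delta$, by (5). ∎

It follows from (a) that if the next input is larger than the present one, no neuron strictly left of the present winner can win it.

**Lemma 3.** *Let the points $u_1<\dots<u_\ell$ of $S$ be presented in this order and all be won by $v$, where initially $x_v<u_1$. Then no neuron of $B(v)$ was initially strictly right of $v$. At the end, for $j,k\in B(v)$,*

$$x_j>x_k\quad\text{if }|j-v|<|k-v|,\tag{7}$$

$$u_1<x_j<u_\ell,\qquad x_j-u_1\ge\frac\phi2\,(x_v-u_1).\tag{8}$$

*If $v-W$ and $v+W$ both exist, their order is unchanged.*

*Proof.* By Lemma 2(a),(c), a neuron of $B(v)$ which started right of $v$ would lie between $x_v$ and $u_\ell$ when $u_\ell$ is presented. Then $v$ would not win.

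For (7), consider the ratio of the distances of $x_j$ and $x_k$ from the current input. When the input advances to $u_2$ the ratio is at most $1/\delta$. Each update multiplies it by $(1-a_j)/(1-a_k)\le1-\alpha\phi$. Each advance of the input moves it towards $1$ without crossing $1$. By (5) it falls below $1$, and it stays there.

For (8), write $z_j=x_j-u_1$. Its final value is

$$z_j(0)\prod_t(1-a_j(t))+\Sigma_j,\qquad \Sigma_j=\sum_t a_j(t)(u_t-u_1)\prod_{s>t}(1-a_j(s)).$$

By (5), the first term lies in $[-\delta/4,0]$ and $\Sigma_j\ge\delta/2$. So the final $z_j$ lies in $[\Sigma_j/2,\Sigma_j]$. Since $\phi a_v\le a_j\le a_v$, comparison term by term gives $\Sigma_j\ge\phi\Sigma_v$, and (8) follows.

The last claim holds because $v-W$ and $v+W$ undergo the same increasing affine maps. ∎

### 3.2 Moving a fold

A *block* is a set of consecutive points of $S$. It is *ready* if at least $4\ell g+2$ of its points have not yet been presented. Given ready blocks $K_1<\dots<K_n$, a rightward *pass* consists of one *stage* in each block, in this order. For the stage in $K_s$, use Lemma 1 to choose a set $Q\subset K_s$ of $4\ell$ unused points with

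$$\min Q-\min K_s\ge\operatorname{diam}Q/\eta .\tag{9}$$

Divide $Q$ into four sets $L'<L<R<R'$ of $\ell$ points each. The stage uses only points of $Q$.

One neuron $v$ is designated the *tip*. The first tip is the winner of the first input. The neurons in

$$U=\{j\ne v:\ x_j\ge x_v\}$$

are *ahead*. A *carry* presents $R$, or $R'$, in increasing order. If one of these inputs is won by a neuron other than the tip, a *capture* occurs. That neuron becomes the tip after the update, and the stage ends at once.

There are three kinds of stage.

- A *landing* is used first, and after every capture. It is a carry on $R$.
- Otherwise, if the tip is $1$ or $N$, the stage is a *wait*. This is also a carry on $R$.
- In all other cases the stage is a *step*, described below.

At the start of a wait or a step,

$$x_v<\min K_s,\quad\text{and no other weight equals }x_v.\tag{10}$$

By Lemma 2 this holds after a landing or a wait without capture. Steps will also preserve it.

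**A single step.** Begin with a carry on $R$, and suppose there is no capture. By (10) and Lemma 3 the neurons now form three classes. Those of $B(v)$ lie between $\min R$ and $\max R$. Those ahead lie right of all of $B(v)$. The rest, called the *wall*, lie left of $\min K_s$.

Now make a *push*: present points of $L$ in decreasing order until their gains sum to at least $T$, followed by at most $W$ further points as explained below. By (5) there are enough points, and the gains sum to at most $T+W+1$.

No wall neuron wins during one push, or even during two. Indeed, as long as it has not won, the product of its factors $1-a_i$ is at least $4\eta$ by (4). By (9) it therefore stays at least $3\operatorname{diam}Q$ to the left of $Q$, while $B(v)$ stays in the convex hull of $Q$.

Hence the whole push is won by a leftmost neuron $p$ of $B(v)$. By (7) and $N>2W$,

$$p=v-\sigma W,\qquad\sigma\in\{-1,1\}.$$

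Call $\sigma$ the *direction* of the step. Within $B(v)$, the push moves exactly the neurons with indices from $p$ to $v$. Measure weights from $\min R$, and let $z$ be the value for $v$ before the push. The moved neurons of $B(v)$ end with values at most $e^{-\phi T}z=\phi z/4$. The others have values at least $\phi z/2$, by (8). Therefore $v'=v+\sigma$ is now strictly rightmost among the neurons which were not ahead. It becomes the tip.

The push moves at most $W$ neurons which were ahead, each strictly left at every input. Each has the same weight as $v'$ at most once. The extra inputs are used to stop at a time with no such equality. This completes a single step, and (10) holds at the next stage.

**A double step.** After the operations just described, make a carry on $R'$ and, if there is no capture, a second push on $L'$. Equalities with the tip are avoided in the same way.

The second carry does not move $p$, and the only wall neuron it can move is $v'+\sigma W$, which then leaves the wall. Thus $p$ is still leftmost outside the wall and wins the second push. This push moves $v'-\sigma W$, but neither $v'$ nor $v'+\sigma W$. By (8), applied to the second carry, it ends with

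$$x_{v'-\sigma W}<x_{v'+\sigma W}$$

whenever both neurons exist.

**Control of the direction.** Call an index $i$ *interior* if $W<i\le N-W$. Suppose that $v'$ is interior and that the next carry has no capture. That carry preserves the order of $v'-W$ and $v'+W$.

- After a double step, the next direction is therefore $\sigma$.
- After a single step, $v'+\sigma W$ must be in the wall, since it would cause a capture if it were ahead. It is then left of $v'-\sigma W$, and the next direction is $-\sigma$.

So the next direction can be chosen after the first push of the present step. If the tip is not interior there is no choice. The direction is $+1$ for $v>N-W$ and $-1$ for $v\le W$. A step leading to such a tip is taken to be single.

**The set $U$ never gains a member.** For pushes this follows from their description, and for inputs won by the tip from Lemma 2(a).

After the first input of the pass, every input of a carry is either right of the tip, or larger than the preceding input, which the tip won. So a capturing neuron $w$ belongs to $U$. Neurons strictly left of $w$ remain so. If $w$ and the old tip have equal weights, then both equal the preceding input, and the update puts $w$ strictly right of the old tip.

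It follows that the first tip $f_1$ and the successive capturing neurons $f_2,f_3,\dots$ are all distinct.

**Steering.** Suppose that after the landing of $f_k$ a first push is made before any further capture. Let $U_k$ be the set ahead at the end of that push, when the tip is $f_k\pm1$.

1. If the tip is not interior, the steps lead to the nearer end of the chain.
2. If it is interior and $U_k$ is empty, direct all later steps towards $1$.
3. Otherwise choose $e\in U_k$ with $d_k=|e-f_k|$ least, and direct the steps towards $e$ until the next capture.

Put $d_k=0$ when case 3 does not occur. In case 3, $d_k>W$ by Lemma 3. Pushes directed towards $e$ do not move it, so it stays ahead. By Lemma 3 a capture occurs at the latest in the first carry with the tip within $W$ of $e$. Until then the tip remains interior.

This completes the definition of a pass. A *spell* is a maximal run of consecutive waits without capture. All its inputs are won by the same end neuron.

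**Lemma 4.** *Put $\Gamma=N(W+5+2\ln N)$ and $\kappa=4W+6$.*

*(a) A pass over $n\ge2\Gamma$ blocks contains a spell of at least $n/\kappa$ stages.*

*(b) Suppose that at the start of a rightward pass $x_N<\dots<x_{N-W}<x_{N-W-1}$ and $x_{N-W}<\min K_1$. Then every spell belongs to neuron $1$.*

*Proof.* (a) If $d_k>0$ and $k'>k$, then $f_{k'}\in U_k$, so $|f_{k'}-f_k|\ge d_k$. Hence, for $1\le r\le N$, the neurons $f_k$ with $d_k\ge r$ are at least $r$ apart, and there are at most $2N/r$ of them. As in the analysis of nearest neighbour tours [12], summing over $r$ gives

$$\sum_kd_k\le2N(1+\ln N).$$

Count the stages outside spells from the landing of $f_k$ up to and including the next capture. There are at most $d_k+3$ in case 3. There are at most $N+1$ in case 2, which occurs at most once. Otherwise there are at most $W+2$. In total at most $\Gamma$ stages lie outside spells.

Each $f_k$ gives at most one spell. Apart from case 2, it can do so only if $f_k\le W+1$ or $f_k\ge N-W$. So there are at most $2W+3$ spells, and together they contain at least $n/2$ stages.

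(b) By the steering rule, a spell of neuron $N$ can arise only from some $f_k\ge N-W$. The first winner has weight at least $x_{N-W}$, so $f_1\le N-W$. After the first update none of $N-W,\dots,N$ is ahead, so $f_k<N-W$ for $k\ge2$. If $f_1=N-W$, its neighbour $N-W-1$ is strictly right of it. By Lemma 2(c) the landing then ends in a capture. ∎

### 3.3 Gathering the weights

**Lemma 5.** *Let $n=\lceil4\kappa^2g\Gamma\rceil$ blocks each contain at least $4\ell g+2+12\ell$ unused points, and let $H$ be the convex hull of their union. From any state in $[0,1]^N$ there is a sequence of distinct unused inputs, at most $12\ell$ from each block, which at least halves the distance of every weight from $H$.*

*Proof.* Consider a rightward pass over all the blocks. It has a spell of $r\ge4\kappa g\Gamma$ stages. Number the neurons so that this spell belongs to $N$. Let $P$ consist of the minima of its $r$ blocks.

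During the spell $x_N$ moves from the left of $P$ to its right. The neurons $j<N-W$ do not move, and they stay on the same side of $N$. So none of them lies in the convex hull of $P$.

Apply Lemma 1 to $P$, and let $Z$ be the convex hull of the resulting set, with length $|Z|$. That set has at least $3\kappa\Gamma+2$ points, so $Z$ contains at least $3\kappa\Gamma+1$ whole blocks. Since the process is deterministic, $Z$ can be found in advance. Perform the pass only as far as the last whole block in $Z$. At that time $x_{N-W}<\dots<x_N$ lie in the hull of this block, and

$$\operatorname{dist}(x_j,Z)\ge4|Z|\qquad\text{for all }j<N-W.\tag{11}$$

Next, neuron $1$ is made to win using only inputs in $Z$. Make a leftward pass over the other whole blocks in $Z$. Its first winner is $N-W$, and it has a spell of at least $3\Gamma$ stages. Stop at the end of this spell. If it belongs to neuron $1$, the aim is achieved.

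Otherwise, by the mirror image of Lemma 4(b), neuron $N-W-1$ started on the right of $N-W$. It was therefore never ahead in this leftward pass. At the start of the spell it was right of all the blocks of the spell, and it has not moved since. Meanwhile $x_N<\dots<x_{N-W}$ have arrived in the leftmost of these blocks. The hypothesis of Lemma 4(b) now holds for a rightward pass over the remaining blocks of the spell. There are at least $2\Gamma$ of them, so neuron $1$ wins during this third pass.

It remains to prove the contraction. Count time from the state (11). Neuron $N$ stays in $Z$, so every winner is within $|Z|$ of $Z$. Fix $j<N-W$, and let $t$ be the first time at which some neuron $i\le j$ wins. For each neuron $k$,

$$x_k(t)=\Pi_kx_k(0)+(1-\Pi_k)\zeta_k,\qquad \Pi_k=\prod_{s<t}(1-a_k(s)),\quad\zeta_k\in Z.$$

From (11),

$$|Z|\ \ge\ \operatorname{dist}(x_i(t),Z)\ \ge\ 4\Pi_i|Z|-|Z|,$$

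so $\Pi_i\le1/2$. All earlier winners have index greater than $j$. Hence $a_j(s)\ge a_i(s)$ for $s<t$, and $\Pi_j\le1/2$.

Thus the distance of $x_j$ from $H$ has been at least halved. No input in $H$ can increase that distance. The neurons $N-W,\dots,N$ are already in $H$. Finally, each of the three passes uses at most $4\ell$ points of a block. ∎

### 3.4 Ordering the weights

**Lemma 6.** *Suppose all weights lie in $[\xi-w,\xi]$ and $x_N$ is strictly the largest. Let $E\subset S$ have at least $N\ell$ points, with*

$$\min E>\xi+w/\phi+\operatorname{diam}E.$$

*Then presenting $E$ in decreasing order takes the weights into $D$.*

*Proof.* It is shown by induction that the index of the winner never increases, and that when the winner is $k$,

$$x_i<x_k\ \text{ for } i<k,\qquad x_k<x_{k+1}<\dots<x_N.\tag{12}$$

This holds for the first winner, $N$. By Lemma 2 it is preserved by the update, and no neuron of higher index wins the next input.

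Suppose the next input $u$ is won by $j<k$. Then $u<x_k\le\max E$, so $|x_j-u|\le\operatorname{diam}E$. Consequently

$$x_j>\xi+w/\phi .\tag{13}$$

Fix $2\le i<k$ and put $\gamma=x_i-x_{i-1}$. At every earlier update the winner had index greater than $i$ and lay right of $i$. So the input $\omega$ exceeded $x_i$, and $a_i-a_{i-1}\ge\phi a_i$. The update changed $\gamma$ to

$$(1-a_{i-1})\gamma+(a_i-a_{i-1})(\omega-x_i).$$

A positive $\gamma$ thus stays positive. While $\gamma\le0$, it increases by at least $\phi$ times the increase in $x_i$. Initially $\gamma\ge-w$. If $\gamma\le0$ still holds, then $x_i$ has increased by at most $w/\phi$, and $x_{i-1}$ by no more than $x_i$. Both are then at most $\xi+w/\phi$.

Therefore any $i<k$ with $x_i>\xi+w/\phi$ satisfies $x_i<x_{i+1}<\dots<x_k$. By (13) this applies to $j$. It would also apply to any $i<j$ with $x_i\ge x_j$, which is a contradiction. So (12) holds with $j$ in place of $k$.

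By the mirror image of Lemma 2(c), applied to $k-1$, no $k>1$ wins $\ell$ consecutive inputs. Neuron $1$ therefore wins within $N\ell$ inputs, and (12) then says that $\mathbf X\in D$. ∎

*Proof of Theorem 1.* Divide $S$ into three consecutive parts, each with at least $\lfloor M/3\rfloor$ points. Cut the hull of the middle part into $\lceil2/\eta\rceil+1$ equal intervals, and let $S_1$ be the set of points in the fullest one. One of the outer parts is at distance at least $\operatorname{diam}S_1/\eta$ from $S_1$. By symmetry assume it is the right one, and let $E$ be the subset of it given by Lemma 1. With $d=\operatorname{dist}(S_1,E)$,

$$\operatorname{diam}S_1\le\eta d,\qquad\operatorname{diam}E\le\eta d .\tag{14}$$

Take $n$ as in Lemma 5 and put $\beta=\lceil4\ell g\rceil+2+12\ell(b+1)$. Then

$$n\le CbN\ln N,\qquad\beta\le Cb^2/\alpha .$$

The set $S_1$ contains a fixed fraction of $S$, and $|E|\ge(\lfloor M/3\rfloor-2)/g$. If the constant in (6) is small enough, it follows that $|S_1|\ge2n\beta$ and $|E|\ge N\ell$.

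Form $2n$ blocks of $\beta$ points in $S_1$. Apply Lemma 5 to the first $n$ blocks $b+1$ times. Every weight is then within $\delta/2$ of their hull, and hence left of the other $n$ blocks.

Make a rightward pass over those other blocks, stopping in a spell. No neuron is ever ahead in this pass. So an end neuron, say $N$, now has strictly the largest weight.

By (14), all weights lie in $[\xi-w,\xi]$ with $\xi=\max S_1$ and $w=2\eta d$. Since $2\eta/\phi+\eta<1$, Lemma 6 applies to $E$ and takes the weights into $D$. No input has been used twice. ∎

## 4. A Limit to Self-Organisation

In this section the gain is a constant $\alpha\in(0,1)$.

**Theorem 2.** *For every $h$ satisfying (2) there is $C$ with the following property. If $M\ge C$, $b\ge3\log_2M$ and*

$$N\ge C\left(1+\frac{\alpha M}{b}\right),$$

*then there are a set $S\subset[0,1]$ of $M$ points satisfying (3) and a nonempty open set of initial states in $[0,1]^N$ from which training by epochs on $S$ never reaches $D$, whatever order is used in each epoch.*

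The conclusion covers random reshuffling, a fixed cyclic order, and orders chosen with knowledge of the weights. The map remains folded in two, running up through the inputs and back down.

*Proof.* Let $q\ge2$ and $m\ge1$ be integers with $N\ge q(W+1)+1$. They will be chosen at the end. Put

$$\theta=\phi^{\alpha m},\qquad\lambda=\frac{\theta\phi}{4m},\qquad\varepsilon=\frac{\theta\lambda}{6}.$$

Work in $[0,q]$, and divide all coordinates by $q$ afterwards.

*The inputs and initial states.* Let $k_0=\lceil q/2\rceil$. For $0\le k\le q$ define

$$s_k=k_0-|k-k_0|,\qquad c_k=\begin{cases}s_k,&k\le k_0,\\ s_k+3\varepsilon,&k>k_0,\end{cases}\qquad I_k=[c_k,c_k+\varepsilon].$$

These intervals are at least $2\varepsilon$ apart. Place between $1$ and $m$ inputs in each of $I_0,\dots,I_{q-1}$, and the single input $c_q$ in $I_q$.

Call neuron $1+k(W+1)$ the $k$th *anchor*, and start it in the interior of $I_k$. Start the last anchor in $(c_q,c_q+\varepsilon/2)$, and any neurons of higher index in $(c_q+\varepsilon/2,c_q+\varepsilon)$.

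The neurons between anchors $k$ and $k+1$ are *links*. Their *gap* is the interval of length $1-4\varepsilon$ between $[s_k,s_k+4\varepsilon]$ and $[s_{k+1},s_{k+1}+4\varepsilon]$. Start each link less than $1/8$ from the midpoint of its gap. These conditions define an open set.

*Invariance.* It is shown by induction on time that every input in $I_k$ is won by anchor $k$. As long as this is so, each anchor is updated only by its own inputs, and stays in its interval. Neurons beyond the last anchor stay in $I_q$, strictly farther from $c_q$ than that anchor. It is therefore enough to prove that each link stays in its gap, at least $2\varepsilon$ from both ends.

Let $y$ be the distance of a link from one end of its gap. The link is updated by exactly two groups of inputs, one at each end. An input at the near end gives

$$y'\ge(1-a)y-4a\varepsilon,$$

where $a\le\alpha$, and $(1-a)^m\ge\theta$ by (4). An input at the far end increases $y$. Since the gap is longer than $3/4$, it also gives

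$$y'\ge\min(y,1/4)+\alpha\phi/2 .$$

Suppose that $y\ge\lambda$ at the start of an epoch, as it is initially. There are at most $m$ near inputs, so throughout the epoch

$$y\ge\theta\lambda-4\varepsilon=2\varepsilon .$$

There is at least one far input, and $\lambda\le1/4$. So at the end of the epoch

$$y\ \ge\ (1-a)^m\lambda+\frac{\theta\alpha\phi}{2}-4m\alpha\varepsilon\ \ge\ \lambda+\alpha\Big(\frac{\theta\phi}2-m\lambda-4m\varepsilon\Big)\ \ge\ \lambda .$$

This applies to both ends of every gap and completes the induction. Anchor $k_0$ always lies right of anchors $0$ and $q$, so $D$ is never reached.

*Choice of parameters.* Put $\Lambda=\log_2(1/\phi)$ and

$$q=\min\big\{M-1,\ 2+\lfloor24\Lambda\alpha M/b\rfloor\big\},\qquad m=\lceil(M-1)/q\rceil .$$

For large $C$ the hypothesis gives $N\ge q(W+1)+1$. After rescaling, the $M$ inputs can be placed $2^{-b}$ apart if $m2^{-b}\le\varepsilon/q$, that is, if

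$$b\ \ge\ \log_2(24m^2q/\phi)+2\alpha m\Lambda .$$

Now $m\le2M/q$, so $m^2q\le2M^2\le2\cdot2^{2b/3}$. Also, either $2\alpha m\Lambda\le b/6$ or $m=1$. The required inequality thus holds for all sufficiently large $b$, and so for $M\ge C$. ∎

The construction places no condition on the arrangement of the inputs within $I_0$. Take $q=2$ and $N=2W+3$, and put in $I_0$ a scaled copy of a set defining an interval $A_n$, with $n\ge5$. The conditions of [7] are invariant under scaling, and $N\le nW$. This map therefore organises almost surely under independent sampling, yet from the states above it never organises when the same inputs are presented in epochs.

The two theorems can be combined. Let $N^*(M,b,\alpha)\ge2W$ be the largest integer such that, whenever $2W<N\le N^*$, random reshuffling with constant gain $\alpha$ organises the map almost surely for every $M$-point set in $[0,1]$ satisfying (3) and every initial state in $[0,1]^N$.

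**Corollary.** *For $M\ge C$ and $b\ge3\log_2M$,*

$$\left\lfloor c\,\frac{\alpha M}{b^4}\right\rfloor\ \le\ N^*(M,b,\alpha)\ \le\ C\left(1+\frac{\alpha M}{b}\right).$$

*In particular, if also $b=O(\log M)$, then $N^*=M^{1-o(1)}$ for fixed $\alpha$, and $N^*=M^{1-\gamma+o(1)}$ for $\alpha=M^{-\gamma}$ with $0<\gamma<1$.*

*Proof.* For $N\le M$ one has $\ln N\le b$, so the lower bound follows from Theorem 1. The upper bound follows from Theorem 2. ∎

## 5. Conclusion

For a fixed strictly decreasing neighbourhood and constant gain, the size of a one dimensional SOM which is guaranteed to organise under random reshuffling is $\alpha M$, up to powers of the precision $b\ge3\log_2M$ of the data. For fixed gain and $b=O(\log M)$ this is nearly linear in $M$, in place of the logarithmic rule of [7]. Both the gain and the precision must appear in such a guarantee, and a hierarchy in the inputs cannot replace them.

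The results concern the worst set of inputs and the worst initial state, and particular sets of inputs may allow larger maps. The factor $b^2\ln N$ between the two theorems remains open, as does the best dependence on $W$. The bound obtained on the ordering time is very large, and it is not claimed that a prescribed cyclic order organises the map.
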